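# Limits of Polynomial-Time Bounds for Covering Linear Programming with Violations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Qiu, Ahmed, Dey and Wolsey proved two gap guarantees for covering linear programs with positive data in which $k$ of the $m$ constraints may be violated. We determine how far each can be improved in polynomial time. The first guarantee is $1-1/\Delta$, where $\Delta$ bounds the ratio between constraint coefficients. For fixed $\Delta>1$ and $\varepsilon>0$, we lower it to $\frac12(1-1/\Delta)+\varepsilon$ and find a feasible solution within a factor $2\Delta/(\Delta+1)+\varepsilon$ of optimal. Unless $\mathrm{FPT}=\mathrm{W}[1]$, both constants are best possible, even with unit costs, two coefficient values and any fixed $k/m\in(0,1)$. The second guarantee is $m(1-\rho)/(m-\rho k)$, where $\rho$ is the least ratio of a coefficient to its column mean. Unless $\mathcal P=\mathcal{NP}$, it cannot be lowered by any constant, for any fixed $\rho$ and $k/m$ in $(0,1)$.

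## 1 Introduction

Given nonnegative rational vectors $c,a_1,\dots,a_m$ and an integer $0\le k<m$, the *covering-type $k$-violation linear program* (CKVLP) is

$$v^*=\min\{c^\top x:\ x\in\mathbb R^n_+,\ a_i^\top x\ge1\text{ for all but at most }k\text{ indices }i\}.\tag{1}$$

It arises when a probabilistic constraint, such as a return requirement on a portfolio, is replaced by $m$ samples. The ratio $k/m$ is then the risk level.

We say that a procedure has *gap* $\gamma$ on a class of instances if it always returns a number $v^L$ with $(1-\gamma)v^*\le v^L\le v^*$. An $\alpha$-approximation algorithm gives gap $1-1/\alpha$.

Qiu, Ahmed, Dey and Wolsey [17] proved that (1) is strongly $\mathcal{NP}$-hard and analyzed two relaxations for strictly positive data. Let $A=(a_{ij})$ and

$$\Delta(A)=\frac{\max_{i,j}a_{ij}}{\min_{i,j}a_{ij}},\qquad \rho(A)=\min_{i,j}\frac{a_{ij}}{\frac1m\sum_{i'}a_{i'j}}.$$

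If $\Delta(A)\le\Delta$, the mixing closure has gap $1-1/\Delta$ [17, Proposition 10]. If $\rho(A)\ge\rho$ and $k\le\tau m$, iterative coefficient strengthening has gap $(1-\rho)/(1-\rho\tau)$ in the limit [17, Theorem 4]. Both proofs also give closed-form bounds with these gaps.

We ask whether any polynomial-time method can guarantee more. For fixed rational $\Delta>1$ and $\rho,\tau\in(0,1)$, the answers are as follows.

| Instances with positive data | Gap in [17] | Infimum of polynomial-time gaps | Assumption for the lower bound |
|---|---|---|---|
| $\Delta(A)\le\Delta$, $k\le\tau m$ | $\dfrac{\Delta-1}{\Delta}$ | $\dfrac{\Delta-1}{2\Delta}$ | $\mathrm{FPT}\ne\mathrm W[1]$ |
| $\rho(A)\ge\rho$, $k\le\tau m$ | $\dfrac{1-\rho}{1-\rho\tau}$ | $\dfrac{1-\rho}{1-\rho\tau}$ | $\mathcal P\ne\mathcal{NP}$ |

The first line is our main result: exactly half of the mixing guarantee can be removed. For example, the hardest instances in [17, Section 2.2] have $\Delta=15/8$. In that coefficient range the worst-case guarantee drops from $7/15$ to arbitrarily near $7/30$, and no further.

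The assumption $\mathrm{FPT}\ne\mathrm W[1]$ says that cliques of size $\omega$ in $\nu$-vertex graphs cannot be detected in time $f(\omega)\nu^{O(1)}$ for any computable $f$ [13]. We cannot expect $\mathcal{NP}$-hardness in the first line, because for fixed $\Delta$ there is a quasi-polynomial approximation scheme (Remark 2).

For covering problems with finitely many scenarios, Ahmed and Xie [3] gave a $(k+1)$-approximation. Xie and Ahmed [19] proved an inapproximability result for general chance-constrained problems, and gave a covering algorithm that may exceed the risk level. The closest algorithmic work is that of Cheng et al. [12]. For fixed $\Delta$, their sampling method yields cost $(1+\varepsilon)v^*$ with $k+\varepsilon m$ violations. They also prove hardness for a non-monotone function of order statistics under the planted clique conjecture. Under the same conjecture, Austrin, Braverman and Chlamtáč [7] found a threshold of one half for approximate Nash equilibria of near-optimal value. To our knowledge, for fixed $\Delta$ and no excess violations, no polynomial-time constant ratio below $\Delta$ was known, and no constant ratio above $1$ had been excluded.

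We first prove that more than half of the gap cannot be closed (Section 2). We then give an iterative scheme that closes half of it, up to $\varepsilon$ (Section 3). Finally we treat the coefficient strengthening guarantee (Section 4). Throughout, $e$ is the all-ones vector.

Our algorithm applies to (1) without side constraints. Remark 1 shows that this restriction is necessary unless $\mathrm{FPT}=\mathrm W[1]$.

## 2 Difficulty of Closing More Than Half of the Gap

We reduce from binary constraint satisfaction problems (CSPs) with a large domain and few constraints. An instance has a domain of size $\nu\ge3$ and constraints $(w_{i(z)},w_{j(z)})\in R_z$ for $z=1,\dots,\kappa$, where each relation $R_z$ is given as a $\nu\times\nu$ table. Fix a rational $\beta\in(0,1)$. We call the instance *short* if $\kappa\le(\log_2\nu)^\beta$.

### 2.1 An algebraic test

We first encode an assignment as a matrix that can be tested through four linear combinations of its rows. The tools are low-degree extensions [8] and divisibility by a vanishing polynomial [9].

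**Lemma 1.** *Fix a positive integer $C$. From a short CSP one can compute, in time polynomial in $\nu$, integers $J$ and $d$, a field $\mathbb F$ of size $q\ge6Cd$, and, for every $t\in\mathbb F$, a matrix $L_t\in\mathbb F^{4\times J}$ and a set $\mathcal A_t\subseteq\mathbb F^{4\times d}$, such that:*

1. *$q^J$ and $q^d$ are polynomially bounded in $\nu$.*
2. *If the CSP is satisfiable, some $W\in\mathbb F^{J\times d}$ has $L_tW\in\mathcal A_t$ for every $t$.*
3. *Otherwise, every $W\in\mathbb F^{J\times d}$ has $L_tW\in\mathcal A_t$ for at most half of the values $t$.*

*Proof.* Delete unused variables and add the reverse of every constraint. Every variable is now the first argument of some constraint, and $\kappa\le2b^\beta$, where $b=\lceil\log_2\nu\rceil$. Put

$$h=\lceil b^{(1-\beta)/2}\rceil,\qquad d=\lceil b/\log_2h\rceil,$$

and let $q$ be a prime between $6C\kappa hd$ and $12C\kappa hd$. Embed the domain in $H^d$, where $H=\{0,\dots,h-1\}\subseteq\mathbb F$. Define

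$$\chi(X)=\prod_{a\in H}(X-a),\qquad Z(T)=\prod_{z=1}^\kappa(T-z).$$

Interpolation gives a polynomial $\Lambda(T,X,X')$ of degree less than $\kappa$ in $T$ and less than $h$ in each of its other $2d$ variables, with the following values. For $z\in\{1,\dots,\kappa\}$ and $w,w'\in H^d$, the value $\Lambda(z,w,w')$ is $0$ if $(w,w')\in R_z$ and $1$ otherwise.

The matrix $W$ has three blocks of rows.

- The first block has one row $w_i$ for each variable. It determines $y,y'\in\mathbb F[T]^d$ of degree less than $\kappa$ by $y(z)=w_{i(z)}$ and $y'(z)=w_{j(z)}$.
- The second block has $\kappa h$ rows. They are the coefficient vectors of a polynomial $\varphi\in\mathbb F[T]^d$ of degree less than $\kappa h$.
- The third block has rows $\psi_0,\dots,\psi_{2\kappa h-1}$. They list the coefficients of the scalar polynomial $\psi(T)=\sum_j\sum_{l=1}^{d}\psi_{j,l}T^{dj+l-1}$.

Thus $J\le4\kappa h$. Consider the identities

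$$\chi(y_l(T))=Z(T)\varphi_l(T)\quad(l=1,\dots,d),\qquad \Lambda(T,y(T),y'(T))=Z(T)\psi(T).\tag{2}$$

The four vectors $y(t)$, $y'(t)$, $\varphi(t)$ and $\sum_jt^{dj}\psi_j$ are linear combinations of the rows of $W$. This defines $L_t$. These vectors determine both sides of (2) at $T=t$, and we let $\mathcal A_t$ consist of the quadruples for which all the equations hold.

For a satisfying assignment, the left sides of (2) vanish at $1,\dots,\kappa$, so they are divisible by $Z$. Their degrees are less than $\kappa h$ and $2\kappa hd$, respectively. The quotients therefore fit in the second and third blocks, which proves part 2.

Conversely, suppose that all the identities hold. Substituting $T=1,\dots,\kappa$ shows that every $w_i$ lies in $H^d$, and then that every constraint is satisfied. Hence, for an unsatisfiable CSP, every $W$ violates one of the identities. Its two sides have degree less than $3\kappa hd\le q/2$, which proves part 3.

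Finally, $\log q=O(\log b)$. Thus $d\log q=O(b)$ and $J\log q=O(b^{(1+\beta)/2}\log b)=O(b)$. This proves part 1, and shows that $\Lambda$ and the sets $\mathcal A_t$ can be written out in polynomial time. □

### 2.2 An intermediate problem

Let $1/\varepsilon\ge4$ be a fixed integer. By the *simplex* we mean $\{x\ge0:e^\top x=1\}$.

> *Quantile Gap Problem*: Given a 0–1 matrix $M$ with rows $M_i$ and an integer $k$, distinguish the following cases.
>
> *Yes:* some $x$ in the simplex has $M_ix\ge1-\varepsilon$ for all but at most $k$ rows.
>
> *No:* every $x$ in the simplex has $M_ix<\frac12+\varepsilon$ for more than $k$ rows.

Our construction indexes rows by transcripts of a test, as in [1, 16]. It uses the random-combination test for interleaved Reed–Solomon codes [5], with a linearity argument in the style of [10]. The use of extra rows to force a solution to spread out comes from work on games [4, 11].

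**Lemma 2.** *Satisfiability of short CSPs reduces in polynomial time to the Quantile Gap Problem.*

*Proof.* Put $\theta=\varepsilon^3/100$ and apply Lemma 1 with $C=1/(\varepsilon\theta)$. Choose $G\subseteq\mathbb F$ of size $s=Cd$. For $g\in G$, write $\hat g=(1,g,\dots,g^{d-1})^\top$.

The columns of $M$ are the pairs $(g,u)\in G\times\mathbb F^J$. Columns with the same $g$ form a *group*.

A *question* is a pair $(t,r)\in\mathbb F\times\mathbb F^J$. Let $N_{t,r}$ be $L_t$ with the row $r^\top$ appended. An *answer* to $(t,r)$ is a matrix $P\in\mathbb F^{5\times d}$ whose first four rows form an element of $\mathcal A_t$. The column $(g,u)$ *agrees* with this answer if

$$P\hat g=N_{t,r}u.$$

Fix an integer $\ell$ with $0.97^\ell<\varepsilon^2$. Let $p_0=q^{(J+1)\ell}$ be the number of sequences of $\ell$ questions. The matrix $M$ has three kinds of rows.

- There is a *test row* for each sequence of $\ell$ questions together with an answer to each. It has a $1$ in the columns that agree with all $\ell$ answers. Let $k$ be the number of test rows.
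- There are $p_0$ *zero rows*.
- For each set of $\varepsilon s$ groups, there are $k+1$ copies of a *spreading row*. It has a $0$ in those groups and a $1$ elsewhere.

Since $\ell$ and $C$ are constants and $2^s\le(q^d)^C$, the construction takes polynomial time.

Suppose that the CSP is satisfiable, and take $W$ from Lemma 1. Put weight $1/s$ on each column $(g,W\hat g)$. All these columns agree with the answer $N_{t,r}W$ to any question $(t,r)$, so at least $p_0$ test rows have value $1$. Every spreading row has value $1-\varepsilon$. At most $(k-p_0)+p_0=k$ rows remain, and we are in the Yes case.

For the rest of the proof, suppose that the CSP is unsatisfiable. Call a nonnegative weighting of the columns *spread* if any $d$ groups have total weight at most $\theta$. A nonzero polynomial of degree less than $d$ has fewer than $d$ roots. Hence, for a spread $x$ and matrices $P,P'$ of the same shape with $d$ columns,

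$$P\ne P'\quad\Longrightarrow\quad x(\{(g,u):P\hat g=P'\hat g\})\le\theta.\tag{3}$$

The *weight* of an answer is the total weight of the columns that agree with it.

**Claim a.** Let $x$ be spread, with total weight $\sigma\ge\varepsilon$. For at least half of the questions, every answer has weight at most $0.9\sigma$.

*Proof of Claim a.* Suppose not. For $r\in\mathbb F^J$ and a row vector $Q\in\mathbb F^d$, put

$$S(r,Q)=\{(g,u):Q\hat g=r^\top u\}.$$

More than half of the vectors $r$ admit a $Q$ with $x(S(r,Q))>0.9\sigma$. Every vector in $\mathbb F^J$ is a sum of two such vectors. By adding the corresponding $Q$'s, we can choose for every $r$ a vector $Q_r$ with $x(S(r,Q_r))>0.8\sigma$.

Take any $r,r'$ and $a\in\mathbb F$. The three sets chosen for $r$, $r'$ and $r+ar'$ have an intersection of weight greater than $0.4\sigma>\theta$. By (3), $Q_{r+ar'}=Q_r+aQ_{r'}$. Thus $Q_r=r^\top W$ for some matrix $W$.

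Let $S_W=\{(g,W\hat g):g\in G\}$. A column outside $S_W$ lies in $S(r,r^\top W)$ for exactly a fraction $1/q$ of the vectors $r$. Averaging over $r$ gives $0.8\sigma<x(S_W)+\sigma/q$, so $x(S_W)>0.6\sigma$.

Now let $P$ be an answer to $(t,r)$ of weight greater than $0.9\sigma$. The columns of $S_W$ that agree with it have weight greater than $0.5\sigma>\theta$. By (3), $P=N_{t,r}W$, and so $L_tW\in\mathcal A_t$. This happens for more than half of the values $t$, contradicting Lemma 1. ♢

**Claim b.** If $x$ is spread and $e^\top x\le1$, fewer than $p_0$ test rows have value at least $\varepsilon$.

*Proof of Claim b.* Draw $\ell$ questions independently and uniformly. Call a sequence of answers to the first $i$ questions *heavy* if the columns agreeing with all of them have weight at least $\varepsilon$. Let $\Phi_i$ be the sum of the squared weights of these heavy sequences. Then $\Phi_0\le1$, and every prefix of a heavy sequence is heavy.

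Fix the first $i$ questions and a heavy sequence of weight $\sigma$. Given the next question, let $S_1,\dots,S_N$ be the column sets of its heavy extensions. By (3), any two of them overlap in weight at most $\theta$.

If $N\ge2/\varepsilon$, the union of $2/\varepsilon$ of these sets would have weight at least $2-2\theta/\varepsilon^2>1$. Hence $N<2/\varepsilon$, and inclusion–exclusion gives

$$\sum_jx(S_j)\le\sigma+2\theta/\varepsilon^2\le1.02\,\sigma.$$

Apply Claim a to the restriction of $x$ to the columns of the fixed sequence. It gives $\mathbb E\max_jx(S_j)\le0.95\,\sigma$, where an empty maximum is zero. Therefore

$$\mathbb E\sum_jx(S_j)^2\le1.02\cdot0.95\,\sigma^2\le0.97\,\sigma^2.$$

It follows that $\mathbb E\,\Phi_\ell\le0.97^\ell<\varepsilon^2$. Each heavy sequence contributes at least $\varepsilon^2$, so the expected number of heavy sequences of length $\ell$ is less than one. Summing over the $p_0$ question sequences proves the claim. ♢

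Now take any $x$ in the simplex. If some spreading row has value below $\frac12+\varepsilon$, its $k+1$ copies establish the No condition for $x$.

Otherwise, the $\varepsilon s$ heaviest groups have total weight at most $\frac12$. Set their weights to zero and call the result $x'$. Every remaining group has weight at most $1/(\varepsilon s)=\theta/d$, so $x'$ is spread. A test row with $M_ix\ge\frac12+\varepsilon$ has $M_ix'\ge\varepsilon$, and by Claim b there are fewer than $p_0$ such rows. Together with the zero rows, more than $k$ rows have value below $\frac12+\varepsilon$. □

### 2.3 Computational complexity

**Theorem 1.** *Fix rationals $\Delta>1$ and $\tau\in(0,1)$. Consider the instances of (1) with $c=e$, $a_{ij}\in\{1/\Delta,1\}$ and $k=\tau m$. Unless $\mathrm{FPT}=\mathrm W[1]$, no polynomial-time procedure has a constant gap $\gamma<(\Delta-1)/(2\Delta)$ on these instances. In particular, none has a constant approximation ratio below $2\Delta/(\Delta+1)$.*

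*Proof.* Let $(M,k)$ be an instance of the Quantile Gap Problem with $m$ rows. Write $\tau=\tau_1/\tau_2$ with positive integers $\tau_1<\tau_2$. Append $\tau_1m-k$ zero rows and $(\tau_2-\tau_1)m-(m-k)$ all-ones rows, and replace $k$ by $\tau_1m$. Both cases are preserved, and the risk level is now $\tau$. Set

$$a_{ij}=\frac1\Delta+\Big(1-\frac1\Delta\Big)M_{ij}.$$

In the Yes case, $v^*\le1/(1-\varepsilon)$, because $A\ge M$. In the No case, every $x$ in the simplex has more than $k$ rows with $a_i^\top x<\frac{\Delta+1}{2\Delta}+\varepsilon$. By scaling,

$$v^*\ge\Big(\frac{\Delta+1}{2\Delta}+\varepsilon\Big)^{-1}.$$

Since $1-\gamma>(\Delta+1)/(2\Delta)$, a procedure with gap $\gamma$ distinguishes the two cases for a sufficiently small constant $\varepsilon$. By Lemma 2, it decides short CSPs in polynomial time.

Detecting a clique of size $\omega$ in a $\nu$-vertex graph is a CSP with fewer than $\omega^2$ constraints. Take $\beta=1/2$. If $\omega^4\le\log_2\nu$, this CSP is short. Otherwise $\nu<2^{\omega^4}$, and exhaustive search takes time bounded by a function of $\omega$. Hence $\mathrm{FPT}=\mathrm W[1]$. □

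**Remark 1.** Add side equations requiring all groups to have the same weight. The solution in the Yes case satisfies them, and every point of the simplex that satisfies them is spread. Claim b then gives $v^*\ge1/(1/\Delta+\varepsilon)$ in the No case. Thus, with homogeneous linear side equations, no constant gap below $1-1/\Delta$ is attainable in polynomial time unless $\mathrm{FPT}=\mathrm W[1]$.

## 3 An Iterative Scheme That Closes Half of the Gap

In this section we match Theorem 1. We look for two vectors, each of nearly optimal cost, that between them satisfy $p=m-k$ rows. Since the coefficients are comparable, the two vectors can then be merged at less than their combined cost.

Assume that $c$ and $A$ are positive and $\Delta(A)\le\Delta$. Rescale the variables so that $c=e$. Entries within each column still differ by a factor of at most $\Delta$, and we use only this property. Let $\lambda=\max_j\min_ia_{ij}$. All entries are at most $\Delta\lambda$, and one variable satisfies every row at cost $1/\lambda$. Hence

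$$\frac1{\Delta\lambda}\le v^*\le\frac1\lambda.\tag{4}$$

### 3.1 The algorithm

Fix a rational $\eta\in(0,\frac12]$ and a budget $0<B\le1/\lambda$. Put $t=\lceil2\Delta\eta^{-2}\ln(4/\eta)\rceil$ and

$$X_B=\{x\ge0:e^\top x=B\},\qquad R(x)=\{i:a_i^\top x\ge1-\eta\}.$$

Let $Y_B$ be the set of averages of $t$ vertices of $X_B$, with repetition allowed. Thus $|Y_B|\le n^t$. For a set $U$ of rows, we use the linear program

$$\min\Big\{\sum_{i\in U}\max\{0,1-a_i^\top x\}:\ x\in X_B\Big\}.\tag{5}$$

Enumerating sparse averages is standard [4, 12]. When $U$ contains all rows, (5) is the subproblem of the method known as ALSO-X [2, 15]. Algorithm 1 uses the sparse averages to select the rows of (5).

**Algorithm 1** Iterative Row Selection

```
Input : The data (A, p), a budget B and a tolerance η
Output: x, y in X_B with |R(x) ∪ R(y)| ≥ p, or the statement "v* > B"

x ← any vertex of X_B
loop
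    for y in Y_B do
        U ← R(x) ∪ R(y)
        if |U| ≥ p then return (x, y)
        x^y ← an optimal solution of (5) for U
    end for
    choose y maximizing |R(x^y)|
    if |R(x^y)| ≤ |R(x)| then return "v* > B"
    x ← x^y
end loop
```

**Lemma 3.** *Algorithm 1 stops after at most $m$ iterations. If $v^*\le B$, it returns a pair.*

*Proof.* Every iteration that does not return increases $|R(x)|$, and it begins with $|R(x)|<p$. The starting vertex has $|R(x)|\ge0$, so there are at most $p$ such iterations before the final pass, which returns. We count only these iterations, and $p\le m$.

Suppose that $v^*\le B$, and consider a pass in which no pair is returned. We show that some $x^y$ improves on $x$.

Scale an optimal solution up to a point $x^*\in X_B$, and let $R^*$ be a set of exactly $p$ rows that it satisfies. Put $D=|R^*\setminus R(x)|$. Since $|R(x)|<p$, we have $D\ge1$.

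Draw $t$ vertices of $X_B$ independently, choosing the $j$-th with probability $x_j^*/B$, and let $y$ be their average. For $i\in R^*$, the value $a_i^\top y$ is an average of $t$ independent variables in $[0,\Delta]$ with mean at least $1$. The Chernoff bound gives

$$\mathbb P\{i\notin R(y)\}\le\exp(-\eta^2t/(2\Delta))\le\eta/4.$$

Apply this to the $D$ rows of $R^*\setminus R(x)$. For some $y\in Y_B$, the set $U=R(x)\cup R(y)$ has $|R^*\setminus U|\le\eta D/4$. No pair was returned, so $|U|<p=|R^*|$. Consequently

$$|U\setminus R^*|<|R^*\setminus U|\le\eta D/4\le D/8.\tag{6}$$

At $x^*$, only the rows of $U\setminus R^*$ contribute to (5), and each contributes at most $1$. The optimal value of (5) is therefore at most $\eta D/4$. At $x^y$, every row of $U\setminus R(x^y)$ contributes more than $\eta$, so there are at most $D/4$ such rows. Using (6), we obtain

$$|R(x^y)|\ge|U|-\frac D4\ge p-\frac{3D}8,\qquad |R(x)|\le p-D+|U\setminus R^*|\le p-\frac{7D}8.$$

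Thus $|R(x^y)|>|R(x)|$, and the algorithm does not return "$v^*>B$". □

### 3.2 Bound quality

**Theorem 2.** *Fix rationals $\Delta>1$ and $\eta\in(0,\frac12]$. For instances of (1) with positive data and $\Delta(A)\le\Delta$, a deterministic polynomial-time algorithm computes a feasible point $\hat x$ and a number $v^L$ with*

$$v^L\le v^*\le c^\top\hat x\le\frac{1+\eta}{1-\eta}\cdot\frac{2\Delta}{\Delta+1}\,v^L.$$

*In particular, its gap is at most $(\Delta-1)/(2\Delta)+2\eta$.*

*Proof.* Run Algorithm 1 with the budgets $B_i=\min\{(1+\eta)^i/(\Delta\lambda),\,1/\lambda\}$ for $i=0,1,\dots$, until it returns a pair $(x,y)$. By (4) and Lemma 3, this happens no later than the budget $1/\lambda$.

Let $B_i$ be the successful budget. Put $v^L=B_{i-1}$ if $i\ge1$, and $v^L=B_0$ otherwise. Then $v^L\le v^*$ and $B_i\le(1+\eta)v^L$.

If $R(x)$ or $R(y)$ is empty, replace the corresponding vector by the other one. Both sets are now nonempty. Since $a_l\ge a_{l'}/\Delta$ for any two rows, every row has value at least $(1-\eta)/\Delta$ at both $x$ and $y$. Each $l\in R(x)\cup R(y)$ therefore satisfies

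$$a_l^\top(x+y)\ge(1-\eta)(1+1/\Delta).$$

Hence $\hat x=(x+y)/((1-\eta)(1+1/\Delta))$ satisfies at least $p$ rows, and its cost obeys the stated bound. The gap estimate follows from $(1-\eta)/(1+\eta)\ge1-2\eta$.

For each of the constantly many budgets we solve $O(mn^t)$ linear programs. Each is defined by the budget and a subset of the input rows, so it has polynomial encoding length. □

**Remark 2.** With $t=\lceil2\Delta\eta^{-2}\ln(2m)\rceil$, a union bound shows that some $y\in Y_B$ has $R(y)\supseteq R^*$ whenever $B\ge v^*$. Enumeration then gives any fixed ratio above $1$ with $n^{O(\log m)}$ candidates. This is the usual sampling argument [4, 12].

**Remark 3.** A sharper analysis of the basic mixing closure could not give Theorem 2. By [17, Proposition 8], that closure is described by $x\ge0$ and $\sum_j(\max_{i\in S}a_{ij})x_j\ge1$ for all $|S|=k+1$. Take $c=e$, $m=n=p^2$ and $k=m-p$. Let $A$ have diagonal entries $1$ and all other entries $1/\Delta$. The uniform vector of cost $p/(p-1)$ lies in the closure. On the other hand, one of any $p$ satisfied rows has $x_i\le e^\top x/p$, so $v^*\ge1/(1/\Delta+1/p)$. The gap of the closure thus tends to $1-1/\Delta$ as $p$ grows.

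## 4 The Coefficient Strengthening Bound

A lower bound on $\rho(A)$ permits a few very large coefficients. We use them to place a hard instance inside one whose column means reveal almost nothing about it. This requires constant-factor hardness for CKVLP itself, so we first give a direct proof of that fact.

A *label cover* instance consists of a biregular bipartite graph $(V,U,E)$, label sets $\Sigma$ and $\Gamma$, and a map $\pi_f:\Sigma\to\Gamma$ for every edge $f$. A labeling satisfies $f=(v,u)$ if $\pi_f$ sends the label of $v$ to the label of $u$. We use the following theorem [6, 18], in the regular form of [14]. For every $\zeta>0$ there are fixed label sets for which it is $\mathcal{NP}$-hard to distinguish instances where all edges can be satisfied from those where at most a fraction $\zeta$ can.

**Lemma 4.** *Fix an integer $K\ge2$. For instances of (1) with $c=e$ and nonnegative, polynomially bounded coefficients, it is $\mathcal{NP}$-hard to distinguish $v^*\le1$ from $v^*\ge K$.*

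*Proof.* Put $L=29K+1$, $T=2\cdot4^L$ and $\zeta=1/(9LT^2)$. Given a label cover instance, introduce variables $x_{v,a}\ge0$ for $v\in V$ and $a\in\Sigma$. Let $s_v=\sum_ax_{v,a}$. The cost is the average $\bar s$ of the $s_v$. For $f=(v,u)$ and $b\in\Gamma$, write

$$y_{f,b}=\sum_{a:\pi_f(a)=b}x_{v,a}.$$

For $d\in\{2,4,\dots,2^L\}$, generate a random row of *order* $d$ as follows. Choose $u\in U$ uniformly, and choose edges $f_i=(v_i,u)$, $i=1,\dots,d$, independently and uniformly at $u$. Form $S\subseteq\Gamma$ by including each label independently with probability $1/d$. The row is

$$\frac1d\sum_{i=1}^d\sum_{b\in S}y_{f_i,b}\ge1.\tag{7}$$

Define the score $\Psi(x)=\sum_dd\cdot\mathbb P\{x\text{ satisfies the row of order }d\}$.

All outcomes have probabilities with a common denominator $N_0$ of polynomial magnitude. List each outcome of order $d$ with multiplicity $N_0d$ times its probability, and require $N_0L$ rows to be satisfied. Feasibility then means $\Psi(x)\ge L$. Rescaling the variables gives unit costs and coefficients at most $|V|$.

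If a labeling satisfies every edge, its indicator vector has cost $1$. It satisfies (7) whenever $S$ contains the label of $u$, so its score is $L$.

Suppose instead that no labeling satisfies more than a fraction $\zeta$ of the edges. We prove that

$$\Psi(x)\le29\bar s+1,\tag{8}$$

which implies that every feasible point costs at least $K$.

First set to zero the variables of all vertices with $s_v>T$. These vertices form a fraction at most $\bar s/T$ of $V$, and each $v_i$ is uniform. The score therefore falls by at most $\sum_dd^2\bar s/T\le\bar s$. It remains to prove $\Psi(x)\le28\bar s+1$ when all $s_v\le T$.

Let $\bar y_{u,b}$ be the average of $y_{f,b}$ over the edges at $u$, and put $\bar s_u=\sum_b\bar y_{u,b}\le T$. Independently give $v$ the label $a$ with probability $x_{v,a}/T$, and $u$ the label $b$ with probability $\bar y_{u,b}/T$. Assign the remaining probability arbitrarily. The expected fraction of satisfied edges is at most $\zeta$, so

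$$\mathbb E_u\sum_b\bar y_{u,b}^2\le T^2\zeta.\tag{9}$$

Suppose that (7) holds and every term $y_{f_i,b}$ in it is less than $d/2$. The sum of the products over ordered pairs of distinct terms $(i,b),(i',b')$ is then at least $d^2/2$. Hence one of the three types of pairs below has sum at least $d^2/9$.

We bound the contribution of each possibility to $\Psi$. We use Markov's inequality and the estimate $\sum_D\min\{D,w^2/D\}\le4w$, where $D$ runs over the powers of two.

1. *Some term is at least $d/2$.* This has probability at most $\mathbb E_f|\{b:y_{f,b}\ge d/2\}|$. Its contribution is at most $\mathbb E_f\sum_b4y_{f,b}=4\bar s$.

2. *Pairs with $i=i'$ and $b\ne b'$.* Given the edges, their sum has expectation at most $\sum_is_{v_i}^2/d^2$. The probability is thus at most $d\,\mathbb E_v\min\{1,9s_v^2/d^4\}$. The contribution is at most $\mathbb E_v\sum_d\min\{d^2,9s_v^2/d^2\}\le12\bar s$.

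3. *Pairs with $i\ne i'$ and $b\ne b'$.* Given $u$, their sum has expectation at most $\bar s_u^2$. The contribution is at most $\mathbb E_u\sum_d\min\{d,9\bar s_u^2/d\}\le12\bar s$.

4. *Pairs with $i\ne i'$ and $b=b'$.* By (9), their sum has expectation at most $dT^2\zeta$. The contribution is at most $9LT^2\zeta=1$.

These add up to $28\bar s+1$, which proves (8). □

**Theorem 3.** *Fix rationals $\rho,\tau\in(0,1)$. Consider the instances of (1) with $c=e$, positive coefficients, $\rho(A)\ge\rho$ and $k=\tau m$. Unless $\mathcal P=\mathcal{NP}$, no polynomial-time procedure has a constant gap $\gamma<(1-\rho)/(1-\rho\tau)$ on these instances.*

*Proof.* We have $1-\gamma>\rho(1-\tau)/(1-\rho\tau)$. We can therefore choose a rational $\xi$ and an integer $K\ge2$ with

$$1<\xi<\frac{1-\rho\tau}{1-\tau},\qquad 1-\gamma>\frac\rho\xi+\frac1K.\tag{10}$$

Take an instance from Lemma 4, with rows $a^0_1,\dots,a^0_{m_0}$, allowance $k_0$ and largest coefficient $a_{\max}$. Let $m$ be a large multiple of the denominator of $\tau$. Put $k=\tau m$, and use the following rows:

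- $\rho e+\xi a_i^0$ for $i=1,\dots,m_0$;
- $k-k_0$ copies of $\rho e$;
- $(m-k)-(m_0-k_0)$ copies of $\xi e$.

Every entry is at least $\rho$, and every column mean is at most

$$\tau\rho+(1-\tau)\xi+\frac{m_0(\rho+\xi a_{\max})}m.$$

By (10), the first two terms sum to a constant less than $1$. A polynomially large $m$ therefore makes all multiplicities nonnegative and all column means at most $1$. Thus $\rho(A)\ge\rho$.

Suppose that the original optimum is at most $1$, and take a feasible $x^0$ with $e^\top x^0=1$. Then $x^0/\xi$ satisfies all rows of the third kind and all but at most $k_0$ rows of the first kind. Hence $v^*\le1/\xi$.

Suppose that the original optimum is at least $K$. Let $x$ be feasible for the new instance, with cost $B<1/\rho$. It violates every row of the second kind, so it violates at most $k_0$ rows of the first kind. Then $\xi x/(1-\rho B)$ is feasible for the original instance, and $\xi B/(1-\rho B)\ge K$. It follows that $v^*\ge1/(\rho+\xi/K)$.

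By (10), $(1-\gamma)/(\rho+\xi/K)>1/\xi$. A procedure with gap $\gamma$ would thus distinguish the two cases. □

## 5 Concluding Remarks

The two guarantees of [17] behave differently. The coefficient strengthening guarantee is already the best constant attainable in polynomial time, unless $\mathcal P=\mathcal{NP}$. For fixed $\Delta$, the mixing guarantee can be halved up to an arbitrarily small error, and no further unless $\mathrm{FPT}=\mathrm W[1]$.

These are worst-case results, and they do not explain the behavior of randomly generated instances. The exponent in the running time of Algorithm 1 is of order $\Delta\eta^{-2}\log(1/\eta)$, so we make no claim about its practical performance. It would be interesting to find a family of efficiently separable inequalities that attains the gap of Theorem 2.
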